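# ON THE LIKELIHOOD RATIO OF THE EIGENVALUES OF A LARGE DIMENSIONAL MULTIVARIATE F MATRIX IN THE NONNULL CASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines the asymptotic form of the likelihood ratio of the eigenvalues of a multivariate F matrix formed from two real normal samples. The number of variables is proportional to the degrees of freedom, and the two covariance matrices may differ in full rank. The population roots lie in a compact subset of $(0,\infty)$, and their limiting distribution satisfies a regularity condition. For local changes of the roots within a subcritical region, the log likelihood ratio is shown to be an explicit linear functional of the empirical distribution function, up to a constant and a term tending to zero in probability. This functional and the limiting Fisher information are expressed through the conformal map of a plane domain. Local asymptotic normality and asymptotically most powerful invariant tests follow.

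**Keywords and Phrases:** Empirical distribution function, Fisher information, hypergeometric function of two matrix arguments, large dimensional random matrices, local asymptotic normality, multivariate F matrix.

## 1. INTRODUCTION

Invariant procedures for comparing two covariance matrices depend on the data through the eigenvalues of an F matrix. In large dimensions, most of them use only smooth integrals of the empirical distribution function (e.d.f.) of these eigenvalues. To decide whether information is lost in this way, one has to know the likelihood of the eigenvalues.

Let $mS_1$ and $nS_2$ be independent real $p\times p$ Wishart matrices with $m$ and $n\ge p$ degrees of freedom, and let $ES_d=\Sigma_d$. The eigenvalues $\lambda_1,\dots,\lambda_p$ of $F=S_1S_2^{-1}$ have a law $P_\tau$ which depends only on the roots $\tau=(\tau_1,\dots,\tau_p)$ of $\Sigma_1\Sigma_2^{-1}$. Let $p/m\to y>0$ and $p/n\to z\in(0,1)$. For $\Sigma_1=\Sigma_2$, the limiting e.d.f. was found by Wachter (1980), Silverstein (1985), and Bai, Yin and Krishnaiah (1984). The last paper also gave its moments and named the nonnull case as a further problem. Zheng, Bai and Yao (2017) obtained the limiting e.d.f. and the central limit theorem for the statistics $\sum f(\lambda_i)$ when the e.d.f. of the $\tau_j$ has a general limit $H$.

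Much less is known about the likelihood. It contains a hypergeometric function ${}_1F_0$ of two matrix arguments (James (1964)), which Chang (1970) approximated for fixed $p$. For large $p$, Onatski, Moreira and Hallin (2013, 2014) treated finite rank departures from the identity in the one-sample problem, and Hansen, Ploberger and Tong (2026) treated dense local departures. The closest work is that of Johnstone and Onatski (2020). They showed that the log likelihood ratio of the F matrix is asymptotically a linear statistic when all roots but one equal 1 and that root is subcritical. Dharmawansa, Johnstone and Onatski (2014) treated finitely many supercritical roots. For two arguments of full rank, the results on spherical integrals known to us give the term of order $p^2$ (Guionnet and Zeitouni (2002)) or require small coupling (e.g., Guionnet and Novak (2015)). Inference requires the term of order 1.

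We obtain this term for local alternatives. Put

$$\rho(w)=\max_{c^2+s^2=1}\int\frac{(c\sqrt y\,t+s\sqrt z\,|w|)^2}{|w-t|^2}\,dH(t),\qquad D=\{w\in\mathbb C:\rho(w)>1\}.\tag{1.1}$$

We call the real points of $D$ subcritical. Under conditions (A) and (B) of Section 2, an explicit function $X$ maps the boundary of each component of $D$ onto a real interval. Let $\varphi$ map that component conformally onto the unit disc. Then moving one root from $t$ to $t'$ inside the component changes the log likelihood by

$$\sum_i\log\left|\frac{\varphi(w_i)-\varphi(t)}{\varphi(w_i)-\varphi(t')}\right|+\text{constant}+o_P(1),\qquad X(w_i)=\lambda_i .$$

The sum is over the eigenvalues near that interval, and the summand is continued analytically past its ends. The contributions of different roots add, even when all $p$ roots move, provided the total change is local in the sense of condition (C) of Section 4. The precise statement is Theorem 5.1.

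The proof uses no formula for ${}_1F_0$. It starts from the inequality of Bhattacharyya (1946), applied to cycle statistics like those of Kusalik, Mingo and Speicher (2007) and Banerjee and Ma (2018). The main observation is that the derivatives along cycles of the mean of *any* invariant statistic are determined by its first derivatives. This gives an upper bound on the Fisher information for all sample sizes (Section 3). Linear statistics attain the bound in the limit, so the scores are asymptotically linear (Section 4). Integrating the scores gives the likelihood ratio (Section 5).

## 2. PRELIMINARIES

We may take $\Sigma_1=T=\operatorname{diag}(\tau)$ and $\Sigma_2=I$. Except in Theorem 3.1, we assume:

**(A)** $p/m\to y\in(0,\infty)$ and $p/n\to z\in(0,1)$. The $\tau_j$ lie in a fixed compact subset of $(0,\infty)$, and their e.d.f. $H_p$ tends to $H$.

**(B)** $\rho>1$ on $\operatorname{supp}H$, and $\rho'(t)\ne0$ at each real $t$ with $\rho(t)=1$.

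The first part of (B) holds if $H$ has finite support, or is supported on finitely many intervals with a density bounded below. Since $\rho$ is homogeneous of degree one in $(y,z)$, Sard's theorem then gives the second part for almost all $(y,z)$. For a point mass, (B) always holds.

Write $y_1=y$, $y_2=z$, $\Omega=\{\rho<1\}$, and

$$\psi(w)=\int\frac{t\,dH(t)}{w-t},\quad \alpha_1=1+y\psi,\quad \alpha_2=1-z(1+\psi),\quad X(w)=\frac{w\,\alpha_1(w)}{\alpha_2(w)}.$$

Let $a_k=\int t^k(\zeta-t)^{-1}(\zeta'-t)^{-1}dH(t)$ and

$$M(\zeta,\zeta')=\begin{pmatrix}ya_2&z\zeta\zeta'a_1\\ ya_1&z\zeta\zeta'a_0\end{pmatrix},\qquad \Delta=\det(I-M).$$

The operator $V(\zeta):\mathbb C^2\to L^2(H)$ given by $V(\zeta)u=(\sqrt y\,tu_1+\sqrt z\,\zeta u_2)/(\zeta-t)$ has squared norm $\rho(\zeta)$. Also, $M$ has the same trace and determinant as $V(\zeta)^{\mathsf T}V(\zeta')$. Hence

$$\text{the eigenvalues of }M(\zeta,\zeta')\text{ have modulus at most }\{\rho(\zeta)\rho(\zeta')\}^{1/2}.\tag{2.1}$$

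The difference quotients of $\zeta\alpha_1$ and $\alpha_2$ are $1-ya_2$ and $za_1$. Using $\psi(\zeta')=\zeta a_1-a_2$ and $1+\psi(\zeta')=\zeta'(\zeta a_0-a_1)$, we get

$$\alpha_2(\zeta)\alpha_2(\zeta')\{X(\zeta)-X(\zeta')\}=(\zeta-\zeta')\Delta(\zeta,\zeta').\tag{2.2}$$

**Lemma 2.1.** *The set $D$ is a finite union of domains $D_l$, symmetric about the real axis and bounded by disjoint analytic Jordan curves. The function $X$ maps $\Omega$ conformally onto $\mathbb C\setminus\Lambda$, where $\Lambda$ is the union of the disjoint real intervals $X(\partial D_l)$.*

*Proof.* The function $\rho$ is lower semicontinuous and tends to $z<1$ at infinity. Off $\operatorname{supp}H$ it is a simple eigenvalue of $M(w,\bar w)$, so it is real analytic there. By (1.1), its derivative in $\arg w$ is negative for $0<\arg w<\pi$. With (B), this shows that $\{\rho=1\}$ consists of finitely many disjoint analytic Jordan curves, which form the common boundary of $D$ and $\Omega$.

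On $\bar\Omega$ we have $|z(1+\psi)|\le(z\rho)^{1/2}<1$, so $X$ is holomorphic there. By (2.1) and (2.2), $X$ is injective on $\Omega$, preserves the sign of the imaginary part, and is real on $\partial\Omega$. It therefore maps each component of $\Omega\cap\mathbb C_+$ properly, and hence onto, $\mathbb C_+$. So there is only one such component, and $\Omega$ is connected. Thus the $D_l$ are the interiors of the curves, and $X(\Omega)$ has the stated form. By monotonicity in $\arg w$, each $D_l$ meets the positive axis, and so it is symmetric. ∎

On each $D_l$, let $\varphi$ be a conformal map onto the unit disc which is real and increasing on $D_l\cap\mathbb R$. It extends holomorphically across $\partial D_l$. For real $t\in D_l$, define $\gamma_t$ near $X(\partial D_l)$ by

$$\gamma_t(X(w))=-\tfrac12\log\{1-\varphi(t)\varphi(w)\}-\tfrac12\log\{1-\varphi(t)/\varphi(w)\},\tag{2.3}$$

where $w\in\bar\Omega$ is near $\partial D_l$. Put $\gamma_t=0$ near the other intervals of $\Lambda$. On $\partial D_l$ the right side equals $-\log|\varphi(w)-\varphi(t)|$, which is real. By reflection, $\gamma_t$ is holomorphic in a neighborhood of $\Lambda$, and this neighborhood is uniform for $t$ in a compact set. Write $\dot\gamma_t=\partial\gamma_t/\partial t$, and put

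$$K(t,t')=\begin{cases}-\dfrac12\log\Big[\{1-\varphi(t)\varphi(t')\}\dfrac{\varphi(t)-\varphi(t')}{t-t'}\Big],& t,t'\text{ in the same }D_l,\\[2mm] \dfrac12\log|t-t'|,&\text{otherwise.}\end{cases}\tag{2.4}$$

The functions $f$ and $G$ below are real on the real axis. For $f,f_1,f_2$ holomorphic near $\Lambda$, define

$$f^*(w)=\frac1{2\pi i}\oint\frac{f(X(\zeta))}{(\zeta-w)^2}d\zeta,\qquad B(f_1,f_2)=\frac2{(2\pi i)^2}\oint\!\oint\frac{f_1(X(\zeta))f_2(X(\zeta'))}{(\zeta-\zeta')^2}d\zeta\,d\zeta'.$$

The contours are disjoint and run just outside $\partial D$. Thus $f^*$ is holomorphic near $\bar D$.

For $G$ holomorphic near $\operatorname{supp}H$, define

$$Q(G,G)=\sum_{k\ge1}\frac2k\sum_{d\in\{1,2\}^k}\int\big\{(\zeta^{k_2}G)[t_1,\dots,t_k]\big\}^2\prod_{r=1}^k y_{d_r}t_r^{\,4-d_{r-1}-d_r}\,dH(t_r).\tag{2.5}$$

Here $d_0=d_k$, $k_2$ is the number of $d_r$ equal to 2, and brackets denote divided differences. Writing these as Cauchy integrals, we see that the associated bilinear form is

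$$Q(G_1,G_2)=\sum_{k\ge1}\frac{2}{k(2\pi i)^2}\oint\!\oint G_1(\zeta)G_2(\zeta')\operatorname{tr}M(\zeta,\zeta')^k\,d\zeta\,d\zeta'.\tag{2.6}$$

**Lemma 2.2.**

(i) $B(f_1,f_2)=Q(f_1^*,f_2^*)$.

(ii) $B(\dot\gamma_t,f)=f^*(t)$ *and* $B(\dot\gamma_t,\dot\gamma_{t'})=\partial_t\partial_{t'}K(t,t')$.

(iii) *If $G_1$ is holomorphic near $\bar D$, then $Q(G_1,\cdot)$ is continuous on the functions holomorphic in $D$, under locally uniform convergence. The functions $f^*$, with $f$ a polynomial, are dense in this space.*

*Proof.* (i) By (2.2),

$$\frac1{(\zeta-\zeta')^2}=\frac{X'(\zeta)X'(\zeta')}{\{X(\zeta)-X(\zeta')\}^2}-\partial_\zeta\partial_{\zeta'}\log\Delta .$$

The first term contributes nothing to $B$, by Cauchy's theorem in the variable $x=X(\zeta)$. By (2.1), $\log\Delta=-\sum_k\operatorname{tr}M^k/k$ is holomorphic on $(\Omega\cup\{\infty\})^2$. The function $f\circ X$ differs from a primitive of $f^*$ by a function holomorphic on $\Omega\cup\{\infty\}$, so it may be replaced by that primitive. Integration by parts gives (2.6).

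(ii) We have $B(f_1,f_2)=(\pi i)^{-1}\oint_{\partial D}(f_1\circ X)f_2^*\,d\zeta$. On $\partial D_l$,

$$\dot\gamma_t(X(\zeta))=\frac{\varphi'(t)}2\Big[\frac{\varphi(\zeta)}{1-\varphi(t)\varphi(\zeta)}+\frac1{\varphi(\zeta)-\varphi(t)}\Big].$$

The right side is meromorphic in $D_l$. Its only pole is at $t$, with residue $\frac12$. This proves the first formula. The residue theorem also shows that $\dot\gamma_t^*(t')$ equals $\frac12(t-t')^{-2}$, plus the derivative of the right side at $t'$ if $t'\in D_l$. This proves the second.

(iii) In (2.6), use the contours $\rho(\zeta)=1-\eta$ and $\rho(\zeta')=1+\eta$ with $\eta$ small. The series then converges geometrically by (2.1). Since $X(w)\sim w/(1-z)$ at infinity, every polynomial is $f^*$ for some polynomial $f$. Density follows from Runge's theorem. ∎

We use Theorems 2.1 and 3.1 of Zheng, Bai and Yao (2017), in which their $m_0$ is our $-w$. For real normal samples under (A), these theorems give the following.

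* The e.d.f. of $F$ converges to a nonrandom law $\mu$ such that $\int x\{X(w)-x\}^{-1}d\mu(x)=\psi(w)$ for large $w$.
* For polynomials $f$, the statistics $\sum f(\lambda_i)$ are jointly asymptotically normal after nonrandom centering, with covariance $B$.

By the first statement and Lemma 2.1, $\mu$ is carried by $\Lambda\cup\{0\}$. Put

$$Y(f)=\sum f(\lambda_i)-E\sum f(\lambda_i).$$

If $f$ is defined only near $\Lambda$, we first multiply it by a fixed smooth cutoff equal to 1 near $\Lambda$.

**Lemma 2.3.**

(i) *If $f$ is smooth and $f'$ has polynomial growth, then $\limsup EY(f)^2\le C\sup_\Lambda|f'|^2$.*

(ii) *If holomorphic functions $f_p$ tend to $f$ uniformly on a complex neighborhood of $\Lambda$, then $Y(f_p)\to N(0,B(f,f))$ in law, and the variances converge.*

(iii) *For a polynomial $f$, we have $\partial E\operatorname{tr}f(F)/\partial\tau_j=f_{(p)}(\tau_j)$ for all $j$. Here $f_{(p)}$ is a polynomial of bounded degree whose coefficients tend to those of $f^*$.*

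*Proof.* As a function of the underlying standard normal variables, $\operatorname{tr}f(F)$ has squared gradient at most

$$C\|S_2^{-1}\|\,p^{-1}\sum(\lambda_i+\lambda_i^2)f'(\lambda_i)^2.\tag{2.7}$$

Each fixed moment of $\|S_1\|$ and of $\|S_2^{-1}\|$ is bounded for large $p$. The Gaussian Poincaré inequality therefore gives (i), and its $L^4$ form bounds $EY(f)^4$. So (ii) holds for a fixed polynomial. The general case follows from (2.7), part (i) and Runge's theorem.

For (iii), note that $E\operatorname{tr}F^k$ is a symmetric homogeneous polynomial of degree $k$ in $\tau$. Hence $p^{-1}E\operatorname{tr}f(F)=R_p(\beta_1,\dots,\beta_k)$, where $k=\deg f$, $\beta_r=\int t^rdH_p$, and $R_p$ is a polynomial of degree at most $k$. For every $H$ allowed by (A), this converges to

$$R=\frac1{2\pi i}\oint f(X)(1+\psi)\,d\log X,$$

taken over a large circle. The moment vectors of such $H$ fill a set with nonempty interior. Hence the coefficients of $R_p$ tend to those of $R$, regarded as a polynomial in the moments.

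So $f_{(p)}(t)=\sum_r rt^{r-1}\partial_rR_p$ tends to the first variation of $R$ under $\delta\psi=\sum_r rt^{r-1}w^{-r}=w/(w-t)^2$. Since $\log(X/w)$ is a function of $\psi$ alone, this variation is

$$\frac1{2\pi i}\oint f(X)\{\delta\psi\,d\log X-\delta\log X\,d\psi\}=\frac1{2\pi i}\oint f(X)\,\delta\psi\,\frac{dw}w=f^*(t).\qquad∎$$

## 3. AN INFORMATION INEQUALITY FOR THE EIGENVALUES OF A MULTIVARIATE F MATRIX

The score of $P_\tau$ with respect to $\tau_j$ is

$$\ell_j=E(\tilde\ell_j\mid\lambda),\qquad \tilde\ell_j=\frac m{2\tau_j}\Big\{\frac{(S_1)_{jj}}{\tau_j}-1\Big\}.$$

For a square integrable function $U$ of the eigenvalues, $\partial EU/\partial\tau_j=E(U\ell_j)$.

A *word* of length $k$ is a sequence $c=(j_1,d_1,\dots,j_k,d_k)$ with $j_r\in\{1,\dots,p\}$ and $d_r\in\{1,2\}$. It is *simple* if the $j_r$ are distinct. We view it as a cycle whose $r$-th edge joins $j_r$ to $j_{r+1}$ and belongs to sample $d_r$, with subscripts taken modulo $k$. Let $k_d$ be the number of edges in sample $d$, and put

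$$\Pi_c(\zeta)=\frac{\zeta^{k_2}}{\prod_r(\zeta-\tau_{j_r})},\qquad \omega(c)=\prod_r\tau_{j_r}^{\,4-d_{r-1}-d_r}.$$

Suppose that the roots are distinct. For $g\in\mathbb R^p$ and a rational function $R$, write $\langle R\rangle=\sum_jg_j\operatorname{Res}_{\tau_j}R$. For simple $c$, the number $\langle\Pi_c\rangle$ is the divided difference of the values $\tau_j^{k_2}g_j$ at the roots in $c$. Finally, let $m^{(k)}=m(m+2)\cdots(m+2k-2)$.

**Theorem 3.1.** *Let $m\ge1$ and $n\ge p$, and let the $\tau_j$ be distinct. Let $U$ be any square integrable function of the eigenvalues of $F$, and put $g_j=E(U\ell_j)$. Then*

$$\operatorname{Var}U\ \ge\ Q_p(g):=\sum_{k=1}^p\frac2k\sum_{c\text{ simple of length }k}\frac{\omega(c)\langle\Pi_c\rangle^2}{m^{(k_1)}\,n^{(k_2)}}.\tag{3.1}$$

The term $k=1$ is the Cramér–Rao bound for the complete data.

*Proof.* Fix a simple word $c$. With $e_j$ the coordinate vectors, consider

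$$\Sigma_1=T^{1/2}(I+A_1)T^{1/2},\quad\Sigma_2=I+A_2,\quad A_d=\sum_{r:\,d_r=d}\varepsilon_r\big(e_{j_r}e_{j_{r+1}}^{\mathsf T}+e_{j_{r+1}}e_{j_r}^{\mathsf T}\big).$$

We work modulo $\varepsilon_1^2,\dots,\varepsilon_k^2$. A term of a determinant which uses no edge twice must use either no edge or the whole cycle, in one of two directions. Hence

$$\det(\zeta\Sigma_2-\Sigma_1)\equiv\prod_j(\zeta-\tau_j)\,\big\{1-2\varepsilon_1\cdots\varepsilon_k(-1)^{k_2}\omega(c)^{1/2}\Pi_c(\zeta)\big\}.$$

Direct expansion shows that this also holds for $k=1,2$. The $j$-th root therefore moves by

$$2\varepsilon_1\cdots\varepsilon_k(-1)^{k_2}\omega(c)^{1/2}\operatorname{Res}_{\tau_j}\Pi_c .$$

Now $EU$ is a smooth function of the roots alone. Let $Z_c$ be the derivative $\partial_{\varepsilon_1}\cdots\partial_{\varepsilon_k}$ at zero of the likelihood ratio of the complete data. Then $EZ_c=0$ and

$$E(UZ_c)=2\xi_c,\qquad \xi_c=(-1)^{k_2}\omega(c)^{1/2}\langle\Pi_c\rangle.\tag{3.2}$$

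Let $x_j^{(1)}\in\mathbb R^m$ and $x_j^{(2)}\in\mathbb R^n$ be the standardized observations on variable $j$. By the heat equation for the normal density, $Z_c$ is the Wick product of $\prod_r\big(x^{(d_r)}_{j_r}\cdot x^{(d_r)}_{j_{r+1}}\big)$. So $E(Z_cZ_{c'})$ is a sum over the bijections between the half-edges of $c'$ and those of $c$ which preserve the variable and the sample.

Such a bijection carries the edges of $c'$ to a perfect matching of the half-edges of $c$. Its contribution is $m^{L_1}n^{L_2}$, where $L_d$ is the number of loops which this matching forms with the edges of $c$ in sample $d$. As $c'$ varies, each matching arises at most $2k$ times, once for each starting half-edge. The sum of $m^{L_1}$ over all matchings of $2k_1$ points is $m^{(k_1)}$. Hence the covariances are nonnegative, and

$$\sum_{c'}E(Z_cZ_{c'})\le 2k\,m^{(k_1)}n^{(k_2)}.\tag{3.3}$$

Let $Z=\sum_c\xi_cZ_c/(k\,m^{(k_1)}n^{(k_2)})$. By (3.2), $E(UZ)=Q_p(g)$. By (3.3), $EZ^2\le Q_p(g)$. The Cauchy–Schwarz inequality gives (3.1). ∎

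The next lemma shows that a bound on $Q_p(g)$ forces the vector $g$ to come from a function holomorphic throughout $D$.

**Lemma 3.1.** *Suppose that $|\tau_j-\tau_{j'}|\ge p^{-10}$ for $j\neq j'$ and that $Q_p(g)\le1$. Every subsequence has a further subsequence for which there is a function $G$, holomorphic in $D$, with the following properties.*

(i) *For each $k\ge0$ and each compact $J\subset D\cap\mathbb R$, the divided differences of order $k$ of $g_j-G(\tau_j)$, over distinct roots in $J$, tend to zero uniformly.*

(ii) $Q(G,G)\le1$.

*Proof.* Let $N=\lfloor p^{1/4}\rfloor$ and $W(c)=p^{-k}y^{k_1}z^{k_2}\omega(c)$. By (3.1), uniformly for $k\le2N$,

$$\sum_{c\text{ simple of length }k}W(c)\langle\Pi_c\rangle^2\le k\{1+o(1)\}^k.\tag{3.4}$$

*Step 1: random nodes.* Fix $w_0\in D$ with $w_0\ne0$. For $\eta>0$ put

$$b_{dd'}(j)=\frac{y_{d'}|w_0|^{2(d'-1)}\tau_j^{\,4-d-d'}}{p\,(|w_0-\tau_j|^2+\eta)}.$$

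Let $\kappa$ and $(r_1,r_2)$ be the Perron root and right eigenvector of the $2\times2$ matrix $\sum_jb_{dd'}(j)$. As $p\to\infty$ and then $\eta\to0$, $\kappa$ tends to $\rho(w_0)>1$. Fix $\eta$ so that $\lim_p\kappa>1$.

Generate a word by the Markov chain which starts from $d=1$ and passes from $d$ to $(j,d')$ with probability $b_{dd'}(j)r_{d'}/(\kappa r_d)$. These probabilities are at most $C/p$. Multiplying them, we find a disc $O\subset D\setminus\{0\}$ centered at $w_0$ and a number $\theta<1$ such that, for words of every length $k$,

$$\Pr(c)\,|\Pi_c(w)|^{-2}\le C\theta^kW(c),\qquad w\in O.\tag{3.5}$$

We take $O$ bounded away from 0. If $w_0=0\in D$, then $y=\rho(0)>1$. In that case we use only $d=1$, and (3.5) again holds on a disc about $w_0$.

*Step 2: Newton interpolation.* For simple $c$, put

$$I_c(w)=\Big\langle\frac{1-\Pi_c(\zeta)/\Pi_c(w)}{\zeta-w}\Big\rangle .$$

This function is holomorphic in $O$, and it equals $g_j$ at each root $\tau_j$ in $c$. For the empty word it is zero. Direct subtraction gives

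$$I_{(c,j,d)}(w)-I_c(w)=(\tau_j/w)^{d-1}\,\langle\Pi_{(c,j,1)}\rangle/\Pi_c(w).\tag{3.6}$$

By (3.4) and (3.5), the $k$-th increment along the chain has mean square at most $C\theta_1^k$ on the event that the word is simple. Here $\theta<\theta_1<1$, and the bound is uniform on $O$.

A word of length $N$ is simple with probability $1-O(N^2/p)$. Let $G_p$ be the conditional mean of $I_c$ given this event. Summing the increments shows that $|G_p|\le C$ on $O$. If $\tau_j\in O$ does not occur in $c$, then (3.6) gives

$$g_j-I_c(\tau_j)=\langle\Pi_{(c,j,1)}\rangle/\Pi_c(\tau_j).$$

Using (3.4) and (3.5) again, we obtain

$$|g_j-G_p(\tau_j)|^2\le Cp\,\theta_1^N\qquad\text{for all }\tau_j\in O.\tag{3.7}$$

*Step 3: agreement on overlaps.* Let $c$ and $c'$ be independent words of length $N$ belonging to discs $O$ and $O'$. The weight $W$ is multiplicative under concatenation, up to a bounded factor. So the initial segments of $cc'$ and of $c'c$ satisfy (3.5) on $O\cap O'$. On the event that $cc'$ is simple, both $I_{cc'}-I_c$ and $I_{c'c}-I_{c'}$ therefore tend to zero in mean square.

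But $I_{cc'}=I_{c'c}$, because $\Pi_{cc'}=\Pi_c\Pi_{c'}$. The excluded event has probability tending to zero, and the conditional second moments of $I_c$ and $I_{c'}$ are bounded. Hence the difference of the two functions $G_p$ tends to zero on $O\cap O'$.

Cover $D$ by countably many such discs, using real centers to cover $D\cap\mathbb R$. By Montel's theorem, along a subsequence the $G_p$ converge to a single function $G$, holomorphic in $D$ and real on $D\cap\mathbb R$.

*Step 4: conclusion.* For nodes lying well inside one disc, (i) follows from this convergence, from (3.7), and from the spacing $p^{-10}$. Otherwise two nodes are at least a fixed distance apart, and the recursion for divided differences lowers the order. This proves (i) by induction.

Now let $J$ be a real neighborhood of $\operatorname{supp}H$, which is possible by (B). In (3.1), keep only the words of length at most $k$ with roots in $J$. By (i) and Leibniz's rule, their sum tends to the $k$-th partial sum of (2.5). This proves (ii). ∎

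## 4. LIMITING FORM OF THE SCORES AND OF THE INFORMATION MATRIX

Fix a finite union $J$ of disjoint compact intervals in $D\cap(0,\infty)$. For a function $e$ on $J$, let $\|e\|$ be the sum of its supremum norm and its Lipschitz constant. We consider directions $v=v^{(p)}\in\mathbb R^p$ which satisfy the following condition, with $C$ independent of $p$.

**(C)** $v_j=0$ unless $\tau_j\in J$; $\ \sum v_j^2\le C$; and $\big|\sum v_je(\tau_j)\big|\le C\|e\|$ for all $e$.

The two bounds hold if $\sum|v_j|$ is bounded. This covers a fixed number of roots moved by amounts of order 1, and all roots moved by amounts of order $1/p$. They also hold for moves of order $p^{-1/2}$ which sum to zero within each group of equal roots.

**Theorem 4.1.** *Under* (A), (B) *and* (C),

$$E\Big\{\sum_jv_j\ell_j-Y\Big(\sum_jv_j\dot\gamma_{\tau_j}\Big)\Big\}^2\to0 .\tag{4.1}$$

*In particular, uniformly over $\tau_j,\tau_k\in J$, the Fisher information matrix satisfies*

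$$E(\ell_j\ell_k)=\partial_t\partial_{t'}K(\tau_j,\tau_k)+o(1).$$

*Proof.* Write $\ell_v=\sum v_j\ell_j$. By passing to subsequences, we may assume that $\sum v_je(\tau_j)\to L(e)$ for all $e\in C^1(J)$, where $L$ is a bounded functional. Then $\sum v_j\dot\gamma_{\tau_j}$ converges uniformly near $\Lambda$ to the function $\gamma$ obtained by applying $L$ to $t\mapsto\dot\gamma_t$. By Lemma 2.2(i) and (ii),

$$L(f^*)=B(\gamma,f)=Q(\gamma^*,f^*).$$

By Lemma 2.2(iii), it follows that

$$L(G)=Q(\gamma^*,G)\quad\text{for every }G\text{ holomorphic in }D.\tag{4.2}$$

We claim that $s_p^2=E\ell_v^2$ satisfies

$$\limsup s_p^2\le B(\gamma,\gamma).\tag{4.3}$$

We may assume that $s_p$ tends to its upper limit and that this limit is positive, possibly infinite. Form $\hat\tau$ by adding $jp^{-10}$ to the $j$-th smallest root. After $J$ is slightly enlarged, (C) holds at $\hat\tau$ with the same limit $L$.

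The likelihood ratio of $\hat\tau$ to $\tau$ for the complete data differs from 1 by $O(p^{-8})$ in $L^2$. The variables $\sum v_j\tilde\ell_j$ and $\ell_v$ are $O(p^{1/2})$ in $L^4$. The first of them changes by $o(p^{-1})$ in $L^4$ when $\tau$ is replaced by $\hat\tau$. Regard $\ell_v$ as a fixed statistic. At $\hat\tau$, its second moment and the derivative of its mean in the direction $v$ are then both $s_p^2+o(1)$.

Apply Theorem 3.1 at $\hat\tau$ to this statistic, normalized to have second moment 1. We get a vector $g$ with

$$Q_p(g)\le1,\qquad \sum v_jg_j=s_p+o(1).$$

Take $G$ from Lemma 3.1. By part (i) of that lemma with $k=0,1$, the values $g_j-G(\hat\tau_j)$ extend to a function $e$ on $J$ with $\|e\|\to0$. So (C) gives $s_p\to L(G)$. By (4.2) and the Cauchy–Schwarz inequality,

$$L(G)^2\le Q(\gamma^*,\gamma^*)\,Q(G,G)\le B(\gamma,\gamma).$$

This proves (4.3).

For a polynomial $f$, Lemma 2.3(iii) gives $E\{\ell_vY(f)\}\to L(f^*)=B(\gamma,f)$. Together with (4.3) and Lemma 2.3(ii), this yields

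$$\limsup E\{\ell_v-Y(f)\}^2\le B(\gamma-f,\gamma-f).$$

Let $f\to\gamma$ uniformly near $\Lambda$. Lemma 2.3(i) and (ii) then give (4.1). The last assertion follows by taking coordinate vectors for $v$ and using Lemmas 2.2(ii) and 2.3(ii). ∎

## 5. DERIVATION OF THE LIMITING LIKELIHOOD RATIO

Let $\tau'=\tau+v$. With sums taken over the roots which move, put

$$\Gamma_p=\sum_j(\gamma_{\tau'_j}-\gamma_{\tau_j}),\qquad \nu_p=\sum_j(\delta_{\tau_j'}-\delta_{\tau_j}),\qquad\sigma_p^2=\iint K\,d\nu_p\,d\nu_p ,$$

where $\gamma_t$ and $K$ are given by (2.3) and (2.4).

**Theorem 5.1.** *Assume* (A), (B) *and* (C). *Suppose that $\tau_j$ and $\tau'_j$ lie in the same interval of $J$ whenever they differ. Then $\sigma_p$ is bounded, the laws $P_\tau$ and $P_{\tau'}$ are mutually contiguous, and under $P_\tau$*

$$\log\frac{dP_{\tau'}}{dP_\tau}=Y(\Gamma_p)-\frac{\sigma_p^2}2+o_P(1).\tag{5.1}$$

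*If $\sigma_p\to\sigma$, then $Y(\Gamma_p)\to N(0,\sigma^2)$ in law. For finitely many such alternatives, the statistics are jointly asymptotically normal with covariances $\lim\iint K\,d\nu_p\,d\nu'_p$, whenever these limits exist.*

*Proof.* For $0\le s\le1$, let $P_s$ and $E_s$ refer to $\tau+sv$. Let $\ell^{(s)}$ be the score there in the direction $v$. Conditions (A) and (C) hold uniformly in $s$, because

$$\Big|\sum v_j\{e(\tau_j+sv_j)-e(\tau_j)\}\Big|\le\|e\|\sum v_j^2 .$$

Put $f_s=\sum v_j\dot\gamma_{\tau_j+sv_j}$, and let $Y_s$ be its linear statistic, centered under $P_s$. Theorem 4.1, applied to arbitrary sequences of values of $s$, gives

$$\sup_sE_s(\ell^{(s)}-Y_s)^2\to0.\tag{5.2}$$

The $f_s$ are uniformly bounded on a complex neighborhood of $\Lambda$, and $\Gamma_p=\int_0^1f_s\,ds$. By Lemma 2.2(ii), $\sigma_p^2=B(\Gamma_p,\Gamma_p)$, so $\sigma_p$ is bounded. The assertions of normality follow from Montel's theorem and Lemma 2.3(ii), applied to linear combinations.

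By (2.7), the variance of $Y_s$ under $P_u$ is bounded uniformly in $s$ and $u$. By (5.2), so is $E_u(\ell^{(u)})^2$. Hence $\partial_uE_uY_s=E_u(Y_s\ell^{(u)})$ is bounded, and so $E_uY_s^2\le C$. The event

$$\mathcal E_a=\Big\{\int_0^1|Y_s|\,ds\le a\Big\}$$

therefore has probability at least $1-C/a$ under both $P_0$ and $P_1$.

Let $R_s=(dP_s/dP_0)^{1/2}$. Its square is the conditional mean of the likelihood ratio of the complete data, so it is positive and absolutely continuous in $s$. It satisfies

$$\frac{dR_s}{ds}=\tfrac12Y_sR_s+r_s,\qquad r_s=\tfrac12(\ell^{(s)}-Y_s)R_s .$$

By (5.2), $\sup_sE_0r_s^2\to0$. Solving the equation, we get

$$R_1=\exp\Big(\tfrac12\int_0^1Y_s\,ds\Big)+\int_0^1r_s\exp\Big(\tfrac12\int_s^1Y_u\,du\Big)ds .$$

On $\mathcal E_a$, the last term tends to zero in $L^2(P_0)$. Thus, for any events $\mathcal A_p$,

$$P_1(\mathcal A_p)\le 2e^aP_0(\mathcal A_p)+C/a+o(1),$$

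and so $P_1$ is contiguous to $P_0$. Since $a$ is arbitrary, we also have

$$\log\frac{dP_1}{dP_0}=\int_0^1Y_s\,ds+o_P(1)=Y(\Gamma_p)-c_p+o_P(1),$$

where the $c_p$ are bounded and nonrandom.

Along a subsequence with $c_p\to c$ and $\sigma_p\to\sigma$, the limit law is $N(-c,\sigma^2)$. By contiguity and Le Cam's first lemma, its exponential has mean 1, so $c=\sigma^2/2$. The limiting ratio is positive, so the contiguity is mutual. ∎

The Neyman–Pearson lemma and Le Cam's third lemma now give the following. Here $\Phi$ is the standard normal distribution function.

**Corollary 5.1.** *Under the conditions of Theorem 5.1, let $\sigma_p\to\sigma>0$. Among level $\alpha$ tests of $\tau$ against $\tau'$ based on the eigenvalues of $F$, the largest power tends to $\Phi(\sigma-\Phi^{-1}(1-\alpha))$. The test which rejects when $Y(\Gamma_p)>\sigma\Phi^{-1}(1-\alpha)$ has limiting level $\alpha$ and attains this power.*

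So the spacings and the extreme eigenvalues add nothing, in the limit, to the smooth integrals of the e.d.f. as regards these alternatives.

We finish with the hypothesis $\Sigma_1=\Sigma_2$, for which condition (C) is also necessary. Let $h=(y+z-yz)^{1/2}$.

**Corollary 5.2.** *Let $\tau=(1,\dots,1)$. Let all the $\tau'_j$ lie in a fixed compact subset of $(0,\infty)\cap\big(\frac{1-h}{1-z},\frac{1+h}{1-z}\big)$. Then $P_{\tau'}$ and $P_\tau$ are mutually contiguous if and only if $\sum(\tau'_j-1)$ and $\sum(\tau_j'-1)^2$ are bounded. In that case* (5.1) *holds with*

$$\Gamma_p(x)=-\frac12\sum_j\log\frac{\tau_j'(\tau_j'-1+y)-\{(1-z)\tau_j'-1\}x}{y+zx}+\text{constant},$$

$$\sigma_p^2=-\frac12\sum_{j,k}\log(1-b_jb_k),\qquad b_j=\frac{h(\tau'_j-1)}{y+z\tau_j'} .$$

*Proof.* Here $\rho(w)=(y+z|w|^2)/|w-1|^2$. So $D$ is the disc $|(1-z)w-1|<h$, and (C) reduces to the two stated bounds. With $\varphi(w)=\{(1-z)w-1\}/h$ we have

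$$X(w)=\frac{w(w-1+y)}{(1-z)w-1}=\frac{1+h^2+h\{\varphi(w)+1/\varphi(w)\}}{(1-z)^2}.$$

Substitution in (2.3) gives $\Gamma_p$. The value of $\sigma_p^2$ does not depend on the choice of $\varphi$. The choice $\varphi(w)=h(w-1)/(y+zw)$ in (2.4) gives the stated formula.

Conversely, by (2.7), $\operatorname{tr}F$ and $\operatorname{tr}F^2$ have bounded variances under both laws. By the proof of Lemma 2.3(iii), their means have the forms

$$c_1\operatorname{tr}T\qquad\text{and}\qquad c_2\operatorname{tr}T^2+c_3(\operatorname{tr}T)^2/p .$$

The coefficients converge, and the limits of $c_1$ and $c_2$ are positive. If $\sum(\tau_j'-1)$ is unbounded, then $\operatorname{tr}F$ separates the two laws along a subsequence. If it is bounded but $\sum(\tau_j'-1)^2$ is not, then $\operatorname{tr}F^2$ does so. ∎

In this case $\Lambda$ is the interval with end points $(1\pm h)^2/(1-z)^2$, as in Bai, Yin and Krishnaiah (1984). When only one $b_j$ is nonzero, the variance is that of Johnstone and Onatski (2020).

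Theorem 5.1 allows roots outside $D$, but it does not allow them to move. Nonnormal populations, and spectra for which (B) fails, are not treated here.

## REFERENCES

Bai, Z. D., Yin, Y. Q. and Krishnaiah, P. R. (1984). On limiting empirical distribution function of the eigenvalues of a multivariate F matrix. Technical Report 84-42, Center for Multivariate Analysis, University of Pittsburgh.

Banerjee, D. and Ma, Z. (2018). Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models. arXiv:1804.00567.

Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* **8**, 1–14.

Chang, T. C. (1970). On an asymptotic representation of the distribution of the characteristic roots of $S_1S_2^{-1}$. *Ann. Math. Statist.* **41**, 440–445.

Dharmawansa, P., Johnstone, I. M. and Onatski, A. (2014). Local asymptotic normality of the spectrum of high-dimensional spiked F-ratios. arXiv:1411.3875.

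Guionnet, A. and Novak, J. (2015). Asymptotics of unitary multimatrix models: the Schwinger–Dyson lattice and topological recursion. *J. Funct. Anal.* **268**, 2851–2905.

Guionnet, A. and Zeitouni, O. (2002). Large deviations asymptotics for spherical integrals. *J. Funct. Anal.* **188**, 461–515.

Hansen, P. R., Ploberger, W. and Tong, C. (2026). Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.

James, A. T. (1964). Distributions of matrix variates and latent roots derived from normal samples. *Ann. Math. Statist.* **35**, 475–501.

Johnstone, I. M. and Onatski, A. (2020). Testing in high-dimensional spiked models. *Ann. Statist.* **48**, 1231–1254.

Kusalik, T., Mingo, J. A. and Speicher, R. (2007). Orthogonal polynomials and fluctuations of random matrices. *J. Reine Angew. Math.* **604**, 1–46.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* **41**, 1204–1231.

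Onatski, A., Moreira, M. J. and Hallin, M. (2014). Signal detection in high dimension: the multispiked case. *Ann. Statist.* **42**, 225–254.

Silverstein, J. W. (1985). The limiting eigenvalue distribution of a multivariate F matrix. *SIAM J. Math. Anal.* **16**, 641–646.

Wachter, K. W. (1980). The limiting empirical measure of multiple discriminant ratios. *Ann. Statist.* **8**, 937–957.

Zheng, S., Bai, Z. D. and Yao, J. (2017). CLT for eigenvalue statistics of large-dimensional general Fisher matrices with applications. *Bernoulli* **23**, 1130–1178. (Theorem numbers refer to arXiv:1405.1826.)
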